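# WORST-CASE RESIDUALS OF VISCOSITY APPROXIMATION WITH DRIFTING RESOLVENT PARAMETERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang proved that a Meir–Keeler viscosity iteration for equilibrium and fixed point problems converges strongly when the resolvent parameters are bounded away from zero and $|r_{n+1}-r_n|\to0$. The latter condition is not needed for convergence. We show that it governs the worst-case residual of the $n$th iterate over normalized problems of arbitrary dimension. For any weights allowed by their theorem, a nonincreasing bound $|r_{n+1}-r_n|\le\delta_n$ gives a uniform rate if and only if $\delta_n\to0$. If $\delta_n=\delta_0(n+1)^{-b}$, $0\le b\le1$, and the viscosity weights are $O(n^{-b})$, then the optimal exponent is $b/4$. For Banach contractions, a constant averaging weight, and viscosity weights $\beta_n=\lambda(n+n_0)^{-a}$, $0<a\le1$, with $\lambda$ large enough if $a=1$, the exact order is $(\beta_n+\delta_n/\sqrt{\beta_n+\delta_n})^{1/2}$ for every $b\ge0$. If $1<b<3a/2$, this order is attained for each prescribed monotone sequence $\{r_n\}$ with increments of order $n^{-b}$.

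**Keywords.** Asymptotic regularity; Equilibrium problem; Fixed point; Lower bound; Viscosity method.

## 1. Introduction

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem [1] for $\mathscr B:S\times S\to\mathbb R$ asks for $x\in S$ with $\mathscr B(x,y)\ge0$ for all $y\in S$. We write $Sol(\mathscr B,S)$ for its solution set and make the standard assumptions that, for all $x,y,z\in S$,

(R1) $\mathscr B(x,x)=0$;

(R2) $\mathscr B(x,y)+\mathscr B(y,x)\le0$;

(R3) $\limsup_{t\downarrow0}\mathscr B(tz+(1-t)x,y)\le\mathscr B(x,y)$;

(R4) $\mathscr B(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, the resolvent $J_rx$ is the unique $z\in S$ with $r\mathscr B(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in S$.

Let $\mathscr N:S\to H$ be nonexpansive, and suppose that $\Omega=Fix(\mathscr N)\cap Sol(\mathscr B,S)$ is nonempty. Recall that $\mathscr C:S\to H$ is a Meir–Keeler (MK) contraction [11] if every $\varepsilon>0$ admits $\varepsilon'>\varepsilon$ such that $\varepsilon\le\|x-y\|<\varepsilon'$ implies $\|\mathscr Cx-\mathscr Cy\|<\varepsilon$.

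Halpern [6] obtained strong convergence to a fixed point by mixing each iterate with an anchor, and Moudafi [12] replaced the anchor by a contraction. S. Takahashi and W. Takahashi [16] added a resolvent step in order to find a point of $\Omega$, assuming $\sum|r_{n+1}-r_n|<\infty$. In 2022, Li and Yang [9] studied the iteration

$$y_n=J_{r_n}x_n,\qquad x_{n+1}=\alpha_n\mathscr Ny_n+\beta_n\mathscr Cy_n+\gamma_nx_n,\qquad n\ge0,\tag{1.1}$$

with an MK contraction $\mathscr C$. Their weights lie in $(0,1)$ and satisfy

$$\alpha_n+\beta_n+\gamma_n=1,\quad \beta_n\to0,\quad \sum\beta_n=\infty,\quad 0<\liminf\gamma_n\le\limsup\gamma_n<1.$$

We call such weights *admissible*. They proved strong convergence when $\inf r_n>0$ and $|r_{n+1}-r_n|\to0$. The last condition serves to show that the residual

$$\sigma_n=\big(\|x_n-y_n\|^2+\|y_n-\mathscr Ny_n\|^2\big)^{1/2}$$

tends to zero. This computable quantity measures how well $y_n$ solves both problems, since $\mathscr B(y_n,y)\ge-\sigma_n\|y-y_n\|/r_n$ for all $y\in S$.

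Upper bounds are known for related iterations. Sabach and Shtern [13] obtained the residual rate $O(1/n)$ for one mapping. Leuştean and Pinto [8] obtained $O(n^{-1/2})$ for the separate residuals of two fixed mappings. Firmino and Leuştean [4] treated one resolvent, and Dumitru and Leuştean [3] a three-term iteration with one mapping, in both cases for parameters of summable variation. Rates of metastability for MK viscosity methods appear in [7]. On the other hand, Maingé's method [10] proves convergence without any assumption on the variation. Sulaver [14] recently found, for a related scheme and with skew-symmetric examples, how fast $r_n$ itself may vanish. We know of no earlier lower bound on residuals in terms of the drift $|r_{n+1}-r_n|$.

In this paper, we determine the cost of this drift. Call a problem $(H,S,\mathscr B,\mathscr N,\mathscr C,x_0)$ *normalized* if, for some $p\in\Omega$,

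$$\|x_0-p\|\le1,\qquad \|\mathscr Cy-p\|\le1\quad\text{whenever }y\in S,\ \|y-p\|\le1.$$

Every problem is normalized after a change of scale (see Section 2). Multiplying $\mathscr B$ by a constant, we may also assume $r_n\ge1$. Fix admissible weights and a positive nonincreasing sequence $\{\delta_n\}$. Let $W_n$ be the supremum of $\sigma_n$ over all normalized problems and all parameters with

$$r_k\ge1,\qquad |r_{k+1}-r_k|\le\delta_k,\qquad k\ge0.\tag{1.2}$$

For $c\in[0,1)$, let $W_n^c\le W_n$ be the same supremum with $\mathscr C$ restricted to $c$-Lipschitz mappings.

We prove that $W_n\to0$ exactly when $\delta_n\to0$ (Corollary 3.1). For $\delta_n=\delta_0(n+1)^{-b}$, $0\le b\le1$, and $\beta_n=O(n^{-b})$, the optimal exponent for $W_n$ is $b/4$ (Theorem 3.1). For constant $\gamma_n$ and power weights $\beta_n$, with a condition on the coefficient in the harmonic case, we find the exact order of $W_n^c$, which has three regimes (Theorem 3.2). In the interior of the middle regime, when $b>1$, the lower bound holds for every prescribed monotone sequence $\{r_n\}$ with increments of order $n^{-b}$ (Theorem 3.3). Thus even summable variation can worsen the rate.

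All lower bounds come from *skew problems*, by which we mean

$$S=H=\mathbb R^d,\quad \mathscr B(x,y)=\langle Ax,y-x\rangle,\quad \mathscr N=(I+G)^{-1},\quad \mathscr C\equiv x_0=u,$$

where $A,G$ are skew-symmetric and $\|u\|=1$. These problems are normalized with $p=0$, and $J_r=(I+rA)^{-1}$. The example and its dimension may depend on $n$.

Moving an orbit through orthogonal directions by small rotations is an idea that goes back to Genel and Lindenstrauss [5]. The alternating couplings in Lemma 2.6 and the slow crossing in Lemma 2.7 were suggested by the Thouless pump [17] and the Landau–Zener transition [18]. No result of these three papers is used.

## 2. Tools

The weights are admissible throughout, so $\kappa=\inf_n\min\{\alpha_n,\gamma_n\}>0$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants independent of $n$ and of the problem.

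**Lemma 2.1.** [2] *Under (R1)–(R4), $J_r:H\to S$ is well defined and firmly nonexpansive, and $Fix(J_r)=Sol(\mathscr B,S)$.*

The definition gives $J_rx=J_s(\frac srx+(1-\frac sr)J_rx)$, and hence

$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|.\tag{2.1}$$

**Lemma 2.2.** [15] *An MK contraction $\mathscr C$ on a convex set is nonexpansive. For every $\varepsilon>0$, there is $c_\varepsilon\in(0,1)$ such that $\|\mathscr Cx-\mathscr Cy\|\le c_\varepsilon\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

This follows by subdividing the segment $[x,y]$, so it also holds for nonself mappings. For $p\in\Omega$ and $\|y-p\|\le R$, it gives $\|\mathscr Cy-p\|\le\max\{1,c_1R\}+\|\mathscr Cp-p\|\le R$ once $R$ is large. This justifies the normalization.

**Lemma 2.3.** *For a normalized problem with (1.2), put $d_n=x_n-\mathscr Ny_n$ and $E_n=\|x_n-p\|^2$. Then $x_n,y_n,\mathscr Ny_n,\mathscr Cy_n$ lie in the closed unit ball about $p$, and*

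$$\tfrac12\|d_n\|^2\le\sigma_n^2\le10\|d_n\|,\tag{2.2}$$

$$\tfrac13\kappa^2\sigma_n^2\le E_n-E_{n+1}+\beta_n,\tag{2.3}$$

$$\|d_{n+1}\|^2\le\|d_n\|^2+4\kappa^{-2}\beta_n^2+3\delta_n\sigma_{n+1}^2.\tag{2.4}$$

*Proof.* The first assertion follows by induction. Firm nonexpansiveness gives

$$\|x_n-y_n\|^2\le E_n-\|y_n-p\|^2\le E_n-\|\mathscr Ny_n-p\|^2\le2\|d_n\|.$$

Moreover, $\|d_n\|\le2$ and $\frac12\|d_n\|^2\le\sigma_n^2\le3\|x_n-y_n\|^2+2\|d_n\|^2$. This proves (2.2). The same estimates give (2.3) when inserted in

$$E_{n+1}\le\alpha_n\|\mathscr Ny_n-p\|^2+\beta_n+\gamma_nE_n-\alpha_n\gamma_n\|d_n\|^2.$$

Write $x_{n+1}-x_n=-\alpha_nd_n+\xi$, where $\xi=\beta_n(\mathscr Cy_n-x_n)$. Put $d'=x_{n+1}-\mathscr NJ_{r_n}x_{n+1}$ and $w=d'-d_n$. Since $\mathscr NJ_{r_n}$ is nonexpansive, $\|w\|^2\le2\langle w,x_{n+1}-x_n\rangle$. Therefore

$$\alpha_n(\|d'\|^2-\|d_n\|^2)\le2\langle w,\xi\rangle-(1-\alpha_n)\|w\|^2\le\frac{\|\xi\|^2}{1-\alpha_n}\le\frac{4\beta_n^2}{\kappa}.$$

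By (2.1), $\|d_{n+1}-d'\|\le\delta_n\sigma_{n+1}$. Thus $\|d_{n+1}\|^2-\|d'\|^2\le2\langle d_{n+1},d_{n+1}-d'\rangle\le3\delta_n\sigma_{n+1}^2$, which proves (2.4). □

The next lemma is a routine application of the approach of [10].

**Lemma 2.4.** *For any $r_n\ge1$, iteration (1.1) converges strongly to the point $\bar x=Proj_\Omega\mathscr C\bar x$. In particular, $\sigma_n\to0$.*

*Proof.* The point $\bar x$ exists and is unique by [11], and the iterates are bounded. For $F_n=\|x_n-\bar x\|^2$, the calculation behind (2.3) gives $\|x_n-\alpha_nd_n-\bar x\|^2\le F_n-\kappa^2\sigma_n^2/3$. Hence

$$F_{n+1}\le F_n-\tfrac13\kappa^2\sigma_n^2+2\beta_n\langle\mathscr Cy_n-x_n,x_{n+1}-\bar x\rangle.\tag{2.5}$$

Fix $\varepsilon>0$. Suppose that, along a subsequence, $F_{n+1}\ge\varepsilon$ and $\liminf(F_{n+1}-F_n)/\beta_n\ge0$. Along it, $\sigma_n\to0$ and $x_{n+1}-y_n\to0$. By (2.1), $\|x_n-J_1x_n\|\le2\sigma_n$. The demiclosedness principle therefore places all weak cluster points of the subsequence in $\Omega$. By Lemma 2.2, for some $c'<1$ we eventually have

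$$\langle\mathscr Cy_n-y_n,y_n-\bar x\rangle\le-(1-c')\|y_n-\bar x\|^2+\langle\mathscr C\bar x-\bar x,y_n-\bar x\rangle.$$

The right side has a negative upper limit, contradicting (2.5).

Thus there is $\zeta>0$ such that, for large $n$, $F_{n+1}\ge\varepsilon$ implies $F_{n+1}\le F_n-\zeta\beta_n$. Since $\sum\beta_n=\infty$, eventually $F_n<\varepsilon$. □

We turn to the tools for the lower bounds. Put

$$\pi_{k,n}=\prod_{i=k+1}^{n-1}(1-\beta_i),\qquad \mu_n=\sum_{k<n}\pi_{k,n}.$$

Then $\sum_{k<n}\beta_k\pi_{k,n}\le1$, $\mu_{n+1}=(1-\beta_n)\mu_n+1$, and $1\le\mu_n\le n$ for $n\ge1$. If $\{\beta_n\}$ is nonincreasing, induction gives $\mu_n\le1/\beta_n$.

**Lemma 2.5.** *Let $A,G$ be skew-symmetric linear maps on a real inner product space $X$, and put*

$$K(r)=-(G+rA),\qquad q(z)=\|G^2z\|+\|GAz\|+\|A^2z\|.$$

*Let $u,f,\psi$ be unit vectors with $Af=\pm\rho\psi$, where $0<\rho\le1$. Given $r_0,\dots,r_n\in[1,R]$ and $z_0=u,z_1,\dots,z_n\in X$, set*

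$$\epsilon_k=\|z_{k+1}-z_k-\alpha_kK(r_k)z_k\|+R^2q(z_k),\qquad \Gamma=\sum_{k<n}\pi_{k,n}\big(\epsilon_k+\beta_k\|z_k-u\|\big).$$

*Then some skew problem with these parameters satisfies $\sigma_n\ge\frac\rho2(\langle z_n,\psi\rangle-\Gamma)$.*

*Proof.* Let $H$ be the span of $f,\psi$ and all $z_k,Az_k,Gz_k$. Restrict $A,G$ to $H$ and compose them with the orthogonal projection onto $H$. This preserves skew-symmetry and the vectors $Af,Az_k,Gz_k$, and it does not increase $q(z_k)$. For the resulting skew problem,

$$\mathscr NJ_r=I+K(r)+\mathscr N(G^2+rGA+r^2J_rA^2).$$

Since $\|\mathscr N\|,\|J_r\|\le1$, we obtain

$$\|x_{k+1}-z_{k+1}\|\le(1-\beta_k)\|x_k-z_k\|+\epsilon_k+\beta_k\|z_k-u\|.$$

Thus $\|x_n-z_n\|\le\Gamma$. Finally, $x_n-y_n=r_nAy_n$, so

$$\|x_n-y_n\|\ge|\langle Ay_n,f\rangle|=\rho|\langle y_n,\psi\rangle|\ge\rho\big(\langle z_n,\psi\rangle-\Gamma-\|x_n-y_n\|\big).$$

The assertion follows because $\rho\le1$. □

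We apply this lemma to orthogonal sums of a Euclidean space and $C_c^\infty(\mathbb R)$, the latter with the $L^2$ inner product. Let $D$ be zero on the first summand and minus the derivative on the second. For vectors $v,w$, define

$$[v,w]z=\langle z,v\rangle w-\langle z,w\rangle v.$$

Both $D$ and $[v,w]$ are skew-symmetric. Fix a smooth function $\Phi$ with support $[0,1]$ and $\|\Phi\|=1$ such that $\phi=D\Phi$ is positive on $(1/2,1)$. Write $\Phi_t=\Phi(\cdot-t)$ and $\phi_t=\phi(\cdot-t)$, so that $\frac d{dt}\Phi_t=D\Phi_t=\phi_t$.

In the next construction, two values of $r$ switch on the odd and the even links of a chain in turn. Faster and faster rotations pass the iterate to a translation. The translation carries it to a place where $rA$ and $G$ are comparatively large but nearly cancel.

**Lemma 2.6.** *There is a positive integer $\Lambda$, depending only on $\kappa$, with the following property. Let $m\ge0$ and $L,M\ge1$ be integers, $n=m+M$, and $L^{-1/2}\le h\le1$. Suppose that*

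$$M\ge\Lambda L,\qquad M^2\ge\Lambda L\mu_m,\qquad \sum_{k=m}^{n-1}\beta_k\le\frac18.\tag{2.6}$$

*Then there are a skew problem and a sequence $\{r_k\}\subset[1,1+h]$, constant for $k\ge n$, such that $|r_{k+1}-r_k|\le h/L$ for all $k$ and*

$$\sigma_n\ge\Lambda^{-1}h^{1/2}L^{-1/4}.$$

*Proof.* Let $P$ be a large integer, to be fixed before $\Lambda$. Implicit constants in this proof depend only on $\kappa$ and the fixed function $\Phi$. Put $\omega=h/(P\sqrt L)$ and $\rho=h^{1/2}/(PL^{1/4})$. The bounds on $h$ give

$$\frac1{PL}\le\omega\le\frac1P,\qquad \frac1{P\sqrt L}\le\rho\le1,\qquad \frac{\rho^2}{\omega}=\frac1P.\tag{2.7}$$

First, we choose the parameters. Let $L'=\lceil1/(\kappa\omega)\rceil\lesssim PL$. If $\Lambda/P$ is large enough, then $M'=M-L-L'\ge\max\{M/2,2PL\}$. Let $\nu\ge1$ be maximal with $(2^{\nu+1}-2)PL\le M'$.

Divide the steps $m,\dots,n-1$ into consecutive stages $1,\dots,\nu+1$. Give the last stage $L+L'$ steps, give stage $j\le\nu$ exactly $2^{\nu-j+1}PL$ steps, and add the surplus to stage 1. Then stage $j\le\nu$ has length $n_j\asymp2^{\nu-j}PL$, and $M\asymp2^\nu PL$. Call the first $L$ steps of a stage its *ramp* and the others its *plateau*.

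Put $\bar r_j=1$ for even $j$ and $\bar r_j=1+h$ for odd $j$. Let $r_k=1$ for $k<m$ and $r_k=\bar r_{\nu+1}$ for $k\ge n$. At step $i=0,1,\dots$ of stage $j$, let

$$r_k=\bar r_{j-1}+\min\{i/L,1\}(\bar r_j-\bar r_{j-1}).$$

Let $\ell_j$ be the affine function with $\ell_j(\bar r_j)=1$ and $\ell_j(\bar r_{j\pm1})=0$.

Next, we choose the operators. Let $X=\mathbb R^{\nu+1}\oplus C_c^\infty(\mathbb R)$. Take an orthonormal basis $e_0,\dots,e_{\nu-1},f$ of the first summand, and put $e_\nu=\Phi$ and $u=e_0$. For $j\le\nu$, define $\omega_j$ by $\omega_j\sum\alpha_k=\pi/2$, the sum running over plateau $j$. Thus $\omega_j\asymp2^{j-\nu}/(PL)$.

Let $t_k=0$ at the first index of the last stage, and thereafter let $t_{k+1}=t_k+\alpha_k\omega\ell_{\nu+1}(r_k)$. By the choice of $L'$,

$$0\le t_k\le t_n-1\quad\text{on the last ramp}.\tag{2.8}$$

Put $\psi=\Phi_{t_n}$, and define $A,G$ through the affine family

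$$K(r)=\sum_{j=1}^{\nu}\ell_j(r)\omega_j[e_{j-1},e_j]+\ell_{\nu+1}(r)\omega D+\ell_{\nu+2}(r)h\rho[\psi,f].\tag{2.9}$$

We have $|\ell_j'|=1/h$ and $|\ell_j(0)|\le2/h$. Hence $Af=\pm\rho\psi$. Also, the maps $[e_{j-1},e_j]$, $D$, and $[\psi,f]$ enter $A$ and $G$ with coefficients $O(2^{j-\nu}/(P\sqrt L))$, $O(1/(P\sqrt L))$, and $O(\rho)$, respectively.

Suppose that $z$ is a unit vector in $\operatorname{span}\{e_{j-1},e_j\}$, $j\le\nu$, or that $z=\Phi_t$ with $0\le t\le t_n-1$. Then $z,Az,Gz$ are orthogonal to $f$, and their function parts are supported in $[0,t_n]$. So $[\psi,f]$ annihilates them. In the first case, only terms $j-2,\dots,j+2$ of (2.9) contribute to $q(z)$. Consequently,

$$\begin{aligned}
q(z)&\lesssim4^{j-\nu}/(P^2L)&&\text{for unit }z\in\operatorname{span}\{e_{j-1},e_j\},\\
q(\Phi_t)&\lesssim1/(P^2L)&&\text{for }0\le t\le t_n-1,\\
q(\Phi_t)&\lesssim\rho^2&&\text{for all }t,
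\end{aligned}\tag{2.10}$$

where the last line uses (2.7).

Finally, we choose unit vectors $z_k$ and estimate $\Gamma$, with $R=2$. For $k\le m$, let $z_k=u$. Since $K(1)u=0$, the steps $k<m$ contribute at most

$$4q(u)\mu_m\lesssim\frac{4^{-\nu}\mu_m}{P^2L}\asymp\frac{L\mu_m}{M^2}\le\frac1\Lambda.$$

On ramp $j\le\nu$, keep $z_{k+1}=z_k=e_{j-1}$. Here $\|K(r_k)z_k\|\lesssim\omega_j$. On plateau $j$, the neighboring terms of (2.9) vanish, so $K(r_k)$ agrees with $\omega_j[e_{j-1},e_j]$ on $\operatorname{span}\{e_{j-1},e_j\}$. Obtain $z_{k+1}$ by rotating $z_k$ in this plane through the angle $\alpha_k\omega_j$. The Taylor error is at most $\omega_j^2$ per step, and the stage ends at $e_j$. By (2.10),

$$\sum_{\text{stage }j}\epsilon_k\lesssim L\omega_j+n_j\omega_j^2+\frac{n_j4^{j-\nu}}{P^2L}\lesssim\frac{2^{j-\nu}}P.$$

In the last stage, and for $k=n$, let $z_k=\Phi_{t_k}$. Then

$$\|z_{k+1}-z_k-\alpha_k\ell_{\nu+1}(r_k)\omega Dz_k\|\lesssim\omega^2.$$

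On the ramp, by (2.8), the other terms of $K(r_k)z_k$ have total norm at most $\omega_\nu$. On the plateau they vanish, since $\ell_\nu(r_k)=\ell_{\nu+2}(r_k)=0$. By (2.7) and (2.10),

$$\sum_{\text{stage }\nu+1}\epsilon_k\lesssim L\Big(\omega_\nu+\omega^2+\frac1{P^2L}\Big)+L'(\omega^2+\rho^2)\lesssim\frac1P.$$

The terms $\beta_k\|z_k-u\|$ sum to at most $1/4$. Thus $\Gamma\le1/4+O(1/P)+O(1/\Lambda)$. Fix $P$, and then $\Lambda\ge4P$, so large that $\Gamma\le1/2$. As $z_n=\psi$, Lemma 2.5 gives $\sigma_n\ge\rho/4$. □

A monotone sequence $\{r_n\}$ cannot switch back and forth. For such sequences we use the following lemma, in which dots denote derivatives in $s$ and $H^2$ is the Sobolev space.

**Lemma 2.7.** *There is $\eta\in(0,1]$ with the following property. Let $s_-<0<s_+$, and let $\tau\in C^1[s_-,s_+]$ have a piecewise linear derivative, with $\tau(0)=\dot\tau(0)=0$ and $\ddot\tau\ge1$ almost everywhere. Then the system*

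$$\dot g=-\eta\langle v,\phi\rangle,\qquad \dot v=\dot\tau Dv+\eta g\phi,\qquad g(s_-)=1,\quad v(s_-)=0$$

*has a solution with*

$$v(s)=\eta\int_{s_-}^s g(t)\,\phi_{\tau(s)-\tau(t)}\,dt\in C_c^\infty(\mathbb R).\tag{2.11}$$

*It satisfies $g\ge1/2$ and $\|v\|_{H^2}\lesssim1$ throughout, and $|1-g(s)|+\|v(s)\|\lesssim1/|s|$ for $s\le-1$. The number $\eta$ and the constants depend only on $\Phi$.*

*Proof.* Substituting (2.11) into the equation for $g$ and integrating gives a linear Volterra equation with a continuous kernel. Its solution solves the system. Differentiation shows that $g^2+\|v\|^2=1$.

The assumptions give $|\dot\tau(t)|\ge|t|$, $\tau(t)\ge t^2/2$, and $\dot\tau^2\ge2\tau$. Therefore the set $\{t:|\tau(t)-\tau(s)|\le1\}$ has measure at most

$$2\int_{\max\{0,\tau(s)-1\}}^{\tau(s)+1}\frac{dy}{\sqrt{2y}}\lesssim\frac1{1+|s|}.$$

Only this set contributes to $\langle v(s),\phi\rangle$ in (2.11), so $|\dot g(s)|\lesssim1/(1+|s|)$. Since $1/\dot\tau$ is monotone on each side of zero, the supremum of $|g/\dot\tau|$ and the total variation of $g/\dot\tau$ are $O(1/T)$ on each of the sets $\{t\le-T\}$ and $\{t\ge T\}$, for $T\ge1$.

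In (2.11), estimate the part $|t|\le1$ directly. On the rest, integrate by parts in $H^2$, using

$$\phi_{\tau(s)-\tau(t)}=-\frac1{\dot\tau(t)}\frac{d}{dt}\Phi_{\tau(s)-\tau(t)}.$$

This gives $\|v(s)\|_{H^2}\lesssim\eta$ for all $s$, and $\|v(s)\|\lesssim\eta/|s|$ for $s\le-1$. For small $\eta$ we have $\|v\|\le1/2$. By continuity, $g=(1-\|v\|^2)^{1/2}$, and the assertions follow. □

## 3. Main Results

**Theorem 3.1.** *Let $0\le b\le1$ and $\delta_n=\delta_0(n+1)^{-b}$ with $\delta_0>0$. For any admissible weights with $\beta_n=O(n^{-b})$,*

$$0<\limsup_{n\to\infty}n^{b/4}W_n<\infty.$$

*The lower bound already holds for skew problems with $\{r_k\}\subset[1,2]$.*

*Proof.* Let $M=\lfloor n^b/2\rfloor$. On $[n-M,n]$, both $\beta_k$ and $\delta_k$ are $O(n^{-b})$. Summing (2.3) gives $\sum_{k=n-M}^n\sigma_k^2\lesssim1$. By (2.2), some $m\in[n-M,n]$ has $\|d_m\|^2\lesssim n^{-b}$. Summing (2.4) from $m$ to $n-1$ yields

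$$\|d_n\|^2\lesssim n^{-b}+Mn^{-2b}+n^{-b}\sum_{k=m+1}^n\sigma_k^2\lesssim n^{-b}.$$

Hence $\sigma_n\lesssim n^{-b/4}$ by (2.2).

Next, we prove the lower bound. Let $m$ be large. If $b=0$, put $L=\lceil1/\delta_0\rceil$ and $h=1$. If $b>0$, put $L=\lceil\varepsilon m^b\rceil$ and $h=\min\{1,\varepsilon\delta_0/2\}$, with a small fixed $\varepsilon>0$. In both cases, now let

$$M=\lceil\mu_m/20\rceil+20\Lambda L,\qquad n=m+M.$$

The first two conditions in (2.6) hold. With $\varepsilon$ small enough, all large $m$ satisfy

$$M\le m,\qquad h^2L\ge1,\qquad h/L\le\delta_{n-1},\qquad 41\Lambda L\sup_{k\ge m}\beta_k\le\tfrac18.$$

Suppose that the third condition in (2.6) fails. Then $M>41\Lambda L$, so $\mu_m/20>21\Lambda L$ and $M\le\mu_m/10$. It follows that

$$\mu_{m+M}\le e^{-1/8}\mu_m+M\le0.99\,\mu_m.$$

This cannot happen for all large $m$, since iterating it would contradict $\mu_k\ge1$. Thus Lemma 2.6 applies for infinitely many $m$. Its parameters satisfy (1.2), and it gives $\sigma_n\gtrsim n^{-b/4}$. □

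**Theorem 3.2.** *Let $c\in[0,1)$, $0<a\le1$, $b\ge0$, and*

$$\gamma_n=\gamma\in(0,1),\qquad \beta_n=\lambda(n+n_0)^{-a}<1-\gamma,\qquad \delta_n=\delta_0(n+1)^{-b},$$

*where $\lambda,n_0,\delta_0>0$. If $a=1$, assume $(1-c)\lambda>1$. Then, as $n\to\infty$,*

$$W_n^c\asymp\Big(\beta_n+\frac{\delta_n}{\sqrt{\beta_n+\delta_n}}\Big)^{1/2}\asymp n^{-\chi(a,b)},\qquad
\chi(a,b)=\begin{cases}b/4,&0\le b\le a,\\ b/2-a/4,&a\le b\le3a/2,\\ a/2,&b\ge3a/2.\end{cases}$$

*The lower bound already holds for skew problems with $\{r_k\}\subset[1,2]$.*

*Proof.* For $b\le a$, the upper bound is contained in Theorem 3.1. Let $b>a$, and put $\Delta_n=\|x_{n+1}-x_n\|$. The mapping $\alpha_n\mathscr N+\beta_n\mathscr C$ has Lipschitz constant at most $1-\gamma-(1-c)\beta_n$. By (2.1), $\|y_{n+1}-y_n\|\le\Delta_n+\delta_n\sigma_n$. Subtracting consecutive instances of (1.1), we find

$$\Delta_{n+1}\le(1-(1-c)\beta_n)\Delta_n+\delta_n\sigma_n+2|\beta_{n+1}-\beta_n|.\tag{3.1}$$

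Let $\vartheta_n=(n+n_0)^{-2\chi}$, where $2\chi=\min\{a,b-a/2\}\le1$. We have

$$\delta_n\sigma_n\le\frac{\delta_n}{2\sqrt{\beta_n}}(\sigma_n^2+\beta_n)\lesssim\vartheta_{n+1}(\sigma_n^2+\beta_n),\qquad |\beta_{n+1}-\beta_n|\lesssim\vartheta_{n+1}\beta_n.$$

Also, $\vartheta_n/\vartheta_{n+1}\le1+1/(n+n_0)$. The assumptions on the weights therefore give $\zeta\in(0,1)$ with $(1-(1-c)\beta_n)\vartheta_n/\vartheta_{n+1}\le1-\zeta\beta_n$ for large $n$. By (3.1) and (2.3), there is a constant $Q$ such that, for these $n$,

$$\frac{\Delta_{n+1}}{\vartheta_{n+1}}\le(1-\zeta\beta_n)\frac{\Delta_n}{\vartheta_n}+Q(E_n-E_{n+1}+2\beta_n).$$

Thus $V_n=\Delta_n/\vartheta_n+QE_n$ satisfies $V_{n+1}\le(1-\zeta\beta_n)V_n+3Q\beta_n$. As $\Delta_n\le2$ and $E_n\le1$, induction bounds $\{V_n\}$ independently of the problem. Hence $\|d_n\|\le(\Delta_n+2\beta_n)/\kappa\lesssim\vartheta_n$, and (2.2) proves the upper bound.

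Next, we prove the lower bound for every large $n$. Put $M=\lfloor\varepsilon n^a\rfloor$ and $m=n-M$, with a fixed $\varepsilon\in(0,1/2]$ so small that $M\beta_m\le1/8$. Since $\mu_m\le1/\beta_m\lesssim n^a$, there is $\varepsilon'>0$ such that (2.6) holds for every integer $1\le L\le\varepsilon'n^a$.

If $b<a$, apply Lemma 2.6 with $h=1$ and $L=\lceil1/\delta_n\rceil$. It gives $\sigma_n\gtrsim n^{-b/4}$.

If $a\le b<3a/2$, take $L=\lfloor\varepsilon'n^a\rfloor$ and $h=\min\{1,L\delta_n\}\asymp n^{a-b}$. Then $h^2L\to\infty$, and Lemma 2.6 gives $\sigma_n\gtrsim n^{a/4-b/2}$. In both cases $h/L\le\delta_n$, so (1.2) holds.

If $b\ge3a/2$, take an orthonormal basis $u,f$ of $\mathbb R^2$. Apply Lemma 2.5 with

$$r_k=R=1,\qquad z_k=\psi=u,\qquad A=-G=\rho[u,f],\qquad \rho^2=\beta_n/6.$$

Then $\Gamma=3\rho^2\mu_n\le1/2$, so $\sigma_n\ge\rho/4\gtrsim n^{-a/2}$. □

So far, the parameters $r_k$ have been chosen together with the problem. In the next theorem they are given in advance.

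**Theorem 3.3.** *Let $c$ and the weights be as in Theorem 3.2, and let $1<b<3a/2$. Fix any monotone sequence $\{r_k\}\subset[1,\infty)$ with $|r_{k+1}-r_k|\asymp(k+1)^{-b}$ for all $k\ge0$. For this sequence, the supremum of $\sigma_n$ over normalized problems with $c$-Lipschitz $\mathscr C$ has exact order $n^{a/4-b/2}$. The lower bound already holds for skew problems.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, let $R=\sup r_k<\infty$. Choose $\varsigma\in\{-1,1\}$ and $c_*>0$ with $\varsigma(r_{k+1}-r_k)\ge c_*(k+1)^{-b}$ for all $k$. Fix a small $\varepsilon\in(0,1/4]$. Implicit constants below are independent of $\varepsilon$, and $n$ is large depending on $\varepsilon$. Put

$$L=\lfloor\varepsilon n^a\rfloor,\quad m=n-L,\quad \omega=\varepsilon n^{-a/2},\quad \theta=(c_*\omega n^{-b})^{1/2},\quad \rho=\theta\sqrt{\varepsilon L}.$$

For fixed $\varepsilon$, the number $\rho$ has order $n^{a/4-b/2}$. Since $a\le1<b<3a/2$,

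$$\theta\le\omega\le\rho\le1,\qquad \theta L\to\infty,\qquad n^{-b}\rho^{-3}\to0.\tag{3.2}$$

Define $s_0,\dots,s_n$ by $s_m=0$ and $s_{k+1}-s_k=\theta\alpha_k$. Then $s_n\asymp\theta L\asymp-s_{m-L}$. Let $\tau(0)=0$, and let $\dot\tau$ interpolate linearly the values

$$\dot\tau(s_k)=\varsigma\omega(r_k-r_m)/\theta.$$

On $(s_k,s_{k+1})$ we have $\ddot\tau=\omega|r_{k+1}-r_k|/(\theta^2\alpha_k)\ge1$. On $[0,s_n]$ we also have $\ddot\tau\lesssim1$. Let $g,v$ be given by Lemma 2.7 on $[s_0,s_n]$.

Take $X=\mathbb R^2\oplus C_c^\infty(\mathbb R)$, with an orthonormal basis $u,f$ of $\mathbb R^2$. Put $z(s)=g(s)u+v(s)$ and $z_k=z(s_k)$. Fix a smooth $\psi^0\ge0$ of norm one supported in $[1/2,1]$, and put $\psi=\psi^0(\cdot-\tau(s_n))$. Define $A,G$ by

$$K(r)=\varsigma\omega(r-r_m)D+\theta\eta[u,\phi]+\rho(r-r_n)[\psi,f].$$

Then $Af=\rho\psi$ and

$$K(r_k)z_k=\theta\dot z(s_k)+\rho(r_k-r_n)[\psi,f]z_k.\tag{3.3}$$

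First, we bound $\langle z_n,\psi\rangle$ from below. By (2.11),

$$\langle z_n,\psi\rangle=\eta\int_{s_0}^{s_n}g(t)\langle\phi_{-\tau(t)},\psi^0\rangle\,dt.$$

The integrand is nonnegative, because $\tau\ge0$ and $\phi\ge0$ on $[1/2,\infty)$. Moreover, $g\ge1/2$, $\langle\phi,\psi^0\rangle>0$, and $\tau(t)\lesssim t^2$ for $t\ge0$. Integration over a short fixed interval to the right of zero gives $\langle z_n,\psi\rangle\ge c^*>0$, with $c^*$ independent of $\varepsilon$ and $n$.

Next, we estimate $\Gamma$. We have $\ddot z=\ddot\tau Dv+(\dot\tau D+\eta[u,\phi])^2z$ almost everywhere. The $H^2$ bound in Lemma 2.7 gives $\|\ddot z\|\lesssim\ddot\tau+(1+|\dot\tau|)^2$. Since $\theta(1+|\dot\tau|)\lesssim\omega$, Taylor's formula yields

$$\|z_{k+1}-z_k-\alpha_k\theta\dot z(s_k)\|\lesssim\omega|r_{k+1}-r_k|+\omega^2.\tag{3.4}$$

Call $k<n$ *late* if $s_n-s_k<1/s_n$. There are at most $1/(\kappa\theta s_n)\lesssim\varepsilon\rho^{-2}$ late indices, and they all exceed $m$.

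By (2.11), $v(s)$ is supported in $(-\infty,1]$ for $s\le0$, and in $(-\infty,\tau(s)+1]$ for $s\ge0$. For $0\le s\le s_n-1/s_n$, convexity gives

$$\tau(s_n)-\tau(s)\ge(s_n-s)\,\tau(s_n)/s_n\ge1/2.$$

Thus, if $k$ is not late, both $v(s_k)$ and $\phi$ are supported to the left of the support of $\psi$. Then $[\psi,f]$ annihilates $z_k,Az_k,Gz_k$, and $q(z_k)\lesssim\omega^2$. If $k$ is late, then $q(z_k)\lesssim\rho^2$ and $|r_k-r_n|\lesssim n^{-b}\rho^{-2}$. Using (3.2)–(3.4) and $\sum|r_{k+1}-r_k|\le R$, we obtain

$$\sum_{k<n}\pi_{k,n}\epsilon_k\lesssim\omega+\omega^2\mu_n+\varepsilon+n^{-b}\rho^{-3}\lesssim\varepsilon+o(1).$$

For $k\le m-L$, Lemma 2.7 gives $\|z_k-u\|\lesssim1/(\theta L)=o(1)$. The last $2L$ weights $\beta_k$ have sum $O(\varepsilon)$. Since $\sum_{k<n}\beta_k\pi_{k,n}\le1$, we conclude that $\Gamma\lesssim\varepsilon+o(1)$.

Finally, fix $\varepsilon$ so small that $\Gamma\le c^*/2$ for all large $n$. Lemma 2.5 gives $\sigma_n\ge c^*\rho/4$, which has the required order. □

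Although Lemma 2.4 removes the drift condition from the convergence theorem, the condition cannot be removed from its uniform version.

**Corollary 3.1.** *For any admissible weights and any positive nonincreasing $\{\delta_n\}$, we have $W_n\to0$ if and only if $\delta_n\to0$.*

*Proof.* If $\inf\delta_n>0$, apply Theorem 3.1 with $b=0$. If $\delta_n\to0$, fix $M$ and sum (2.3) and (2.4) over $[n-M,n]$, as in the proof of that theorem. This gives $\|d_n\|^2\le6\kappa^{-2}(M+1)^{-1}+o(1)$, uniformly over the problems and parameters. Since $M$ is arbitrary, (2.2) finishes the proof. □

It is remarked in [9] that one would like the anchor weights to vanish as fast as possible. In the presence of drift, slower decay can give a better worst-case residual.

**Corollary 3.2.** *In the setting of Theorem 3.2, fix $0<b<3/2$. The largest exponent over $0<a\le1$ is $b/3$, and it is attained only at $a=2b/3<1$.*

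*Proof.* For $a\le2b/3$, we have $\chi(a,b)=a/2$. For $a>2b/3$, we have $\chi(a,b)=\max\{b/4,\,b/2-a/4\}<b/3$. □

For example, take a constant anchor, $\gamma_n=1/2$, and $\beta_n=2/(n+5)$. The worst-case residual has order $n^{-1/2}$ for $r_n\equiv1$, but order $n^{-3/8}$ for $r_n=1+(n+1)^{-1/4}$. For the latter sequence, the weights $\beta_n=(n+5)^{-5/6}$ improve it to $O(n^{-5/12})$.

For general MK contractions, we have not determined the exact order of $W_n$ when $\delta_n=o(\beta_n)$.
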